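# Finding and certifying a hidden clique across an adversarial cut of margin $\Omega(\sqrt n)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Krauthgamer showed how to find a clique of size $\Omega(\sqrt n)$ planted at random in $G_{n,1/2}$, and how to certify that it is maximum, even when an adversary deletes edges outside the clique. We show that no randomness is needed at the clique. Our adversary sees the random graph, chooses the clique, decides every pair between the clique and the rest of the graph, and deletes any other edges it wishes.

Suppose that every vertex outside the clique is left with at least $c\sqrt n$ non-neighbors in it, for some fixed $c>0$. Then a deterministic polynomial time algorithm almost surely finds a maximum clique and certifies its optimality. Up to $\log_2 n$ exceptional vertices with arbitrary edges are allowed. Without the margin condition, the algorithm finds a clique that is certified to be within $c\sqrt n$ of the maximum. The algorithm has polylogarithmic parallel depth, and for $c>1$ its total work is that of polylogarithmically many $n\times n$ matrix multiplications.

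## 1 Introduction

The *clique number* $\omega(G)$ of a graph $G$ is the largest size of a set of pairwise adjacent vertices. On worst case graphs with $n$ vertices it is hard to approximate even within a factor of $n^{1-\epsilon}$ [18]. This has led to the study of random inputs.

In the hidden clique problem of Jerrum [21] and Kučera [23], a clique of size $k$ is placed at random in the random graph $G_{n,1/2}$. Alon, Krivelevich and Sudakov [2] find it in polynomial time when $k\ge c\sqrt n$, for any fixed $c>0$. No polynomial time algorithm is known for $k=o(\sqrt n)$. Nearly linear time suffices for $c>1/\sqrt e$ [11], and Kunisky and Mao [24] give improved running times for smaller $c$. These results concern the purely random model.

Semi-random models [6, 13] test whether an algorithm survives adversarial changes to a random input. Feige and Krauthgamer [14] allow an adversary to delete any edges outside the hidden clique. For $k\ge c\sqrt n$ they use the Lovász theta function [26] to find the clique and to *certify* it, that is, to produce a matching upper bound on the clique number.

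Two extensions of this setting have received attention. Feige and Grinberg [12] let the adversary choose the location of the clique after seeing the random graph, and find a maximum clique for $k\ge c\sqrt n$. In the model of Feige and Kilian [13], the graph outside the clique is arbitrary. There the clique can be list-decoded for $k\ge n^{1/2+\epsilon}$ [7], and for $k\ge C\sqrt{n\log n}$ if the adversary deletes no edges leaving the clique [5, 17]. Computing the clique number is NP-hard in that model, so it gives up certification.

In all these models the *cut* between the clique and the rest of the graph comes from a random graph, and the analyses rely on this. Ames and Vavasis [3] allow adversarial edges anywhere, but only $O(k^2)$ edges outside the clique in total.

We strengthen the theorem of [14] in two respects, keeping both the $\sqrt n$ scale and the certificate.

1. *The cut is adversarial.* We require only that outside vertices miss $\Omega(\sqrt n)$ vertices of the clique. The resulting model contains the models of [14] and [12] and their combination.

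2. *The algorithm is parallel.* The algorithms of [14, 12] solve semidefinite programs on $\Omega(n)$ vertices. Ours has polylogarithmic depth for every fixed $c$, and its main step is an alternating projection that needs only polylogarithmically many iterations.

### 1.1 The model

Logarithms are to base 2. The input graph $H$ on the vertex set $V=\{1,\dots,n\}$ is produced as follows.

1. *Random graph.* A graph $G=G_{n,1/2}$ is drawn.

2. *Planted clique.* An adversary who sees $G$ chooses disjoint sets $Q,X\subseteq V$ with $|X|\le\log n$, and makes $Q$ a clique. The vertices of $V_0=V\setminus(Q\cup X)$ are called *honest*.

3. *Adversarial edges.* The adversary decides arbitrarily all other pairs that meet $Q\cup X$, and may delete any edges inside $V_0$.

We call such an $H$ *admissible* for $G$. Its *margin* is the minimum, over honest vertices $v$, of the number of non-neighbors of $v$ in $Q$. The algorithm receives only $H$.

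### 1.2 Our results

An event holds *almost surely* if its probability over $G$ tends to 1. Fix a constant $\mu$ larger than the exponent of matrix multiplication, for example $\mu=2.38$ [10]. The notation $\tilde O$ hides powers of $\log n$. The *work* of a parallel algorithm is its total number of operations, and so bounds its sequential time.

**Theorem 1** *For every fixed $c>0$ there is a deterministic algorithm that, on every input graph, outputs a clique and a valid upper bound on the clique number. Almost surely, the following hold simultaneously for all graphs $H$ that are admissible for $G$.*

*(a) The upper bound exceeds the size of the output clique by at most $c\sqrt n$.*

*(b) If the margin is at least $c\sqrt n$, then the upper bound equals the size of the output clique. If also $X=\emptyset$, that clique is $Q$.*

*The algorithm has depth $\log^{O(1)}n$. Its work is $\tilde O(n^{\mu})$ if $c>1$, and $\tilde O(n^{\mu+2+\log(1/c)})$ if $c\le1$.*

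The work bound for $1<c\le2$ uses the recent determination of the theta function of $G_{n,1/2}$ by Potechin and Xu [27]. Nothing else depends on that result. For comparison, the exponent of the running time in [14] grows as $2\log(1/c)$.

**Corollary 2** *Fix $c>0$ and let $k\ge c\sqrt n$. Suppose that a clique of size $k$ is planted in $G_{n,1/2}$, and an adversary then deletes any edges outside it. Almost surely, a maximum clique can be found and certified in polynomial work and polylogarithmic depth. This holds even if the adversary chooses the location of the clique after seeing the graph. If the location is random and $c>2$, the work is $\tilde O(n^\mu)$.*

Theorem 1 does not find cliques of size $o(\sqrt n)$, and it does not cover the Feige–Kilian model. Section 3.1 explains why relaxing its conditions on the margin or on $X$ would meet known barriers.

### 1.3 Techniques

Throughout, $L=\lceil\log n\rceil$, $n$ is sufficiently large, and all matrices are real and symmetric. We write $\lambda_1$ for the largest eigenvalue, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product. The principal submatrix of $M$ on $U$ is $M[U]$, and $J$ is the all ones matrix. Norms of rows are Euclidean unless stated otherwise.

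For a graph $H$, the map $P_H$ keeps the diagonal entries of a matrix and the entries on edges of $H$, and sets all others to zero. A *witness* for $H$ is a matrix $M$ with $P_H(M)=P_H(J)$. Evaluating its quadratic form on the indicator vector of a clique gives $\omega(H)\le\lambda_1(M)$. The minimum of $\lambda_1(M)$ over all witnesses is $\vartheta(\overline H)$ [26]. We write $\theta(U)=\vartheta(\overline{G[U]})$, which is monotone in $U$.

Alternating projections quickly give a matrix that is a witness on *most* edges. The difficulty is to repair the remaining errors. The next lemma says that in a random graph, errors with small rows can be almost entirely repaired at small spectral cost.

**Lemma 3** *Almost surely the following holds for every $U\subseteq V$, every $\rho>0$, and every matrix $Z$ indexed by $U$ whose rows have norm at most $\rho$. There is a matrix $Y$ indexed by $U$ with*
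$$\|Y\|\le L^{11}\rho,\qquad \|Y\|_F\le 7L\rho\sqrt{|U|},\qquad \|P_G(Z-Y)\|_F\le L^{-2}\rho\sqrt{|U|}.$$

The lemma holds for all $Z$ at once, so the errors may depend on $G$ and on the adversary. It also implies that optimal witnesses have small Frobenius norm, which is what the first approximation needs.

**Lemma 4** *Almost surely, for every $U\subseteq V$, every witness $M$ for $G[U]$ with $\lambda_1(M)=\theta(U)$ satisfies $\|M\|_F\le 2L^{14}|U|$.*

Our algorithm repeatedly halves the error and sets aside the few rows where this fails. It never needs to fit the rows of $Q\cup X$, which is why the cut can be arbitrary.

Several ingredients come from earlier work. Reducing a residual while dropping heavy rows appears in the matrix completion algorithm of Kelner, Li, Liu, Sidford and Tian [22]. Fast algorithms for semi-random matrix completion were studied by Cheng and Ge [9]. Spectral approximation by sampling entries is due to Achlioptas and McSherry [1]. For small $c$ we guess vertices as in [2], using the block partition described in [24]. The final vertex cover step follows [12]. We have not tried to optimize the powers of $L$.

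**Organization.** Section 2 proves Theorem 1 and Corollary 2, assuming Lemmas 3 and 4. These lemmas are proved in Section 3.

## 2 The Algorithm

We use Talagrand's inequality in the following form [28, 25]. If $f$ is convex and 1-Lipschitz, and $\xi$ is a vector of independent random signs, then $f(\xi)$ differs from its median by at least $t$ with probability at most $4e^{-t^2/16}$.

Let $A$ be the matrix with entries $1$ on the diagonal and on the edges of $G$, and $-1$ elsewhere. Each $A[U]$ is a witness for $G[U]$. Let $N_G(T)$ denote the set of common neighbors of $T$ in $G$. The following hold almost surely.

**(F1)** $\omega(G)\le2L$, by the first moment bound. Hence every clique of an admissible $H$ has at most $3L$ vertices outside $Q$.

**(F2)** $\theta(U)\le\|A[U]\|\le7\sqrt{|U|L}$ for every $U$.

For a unit vector $x$, Hoeffding's inequality gives $\Pr[|x^T(A[U]-I)x|\ge t]\le2e^{-t^2/4}$. The norm of $A[U]-I$ is at most twice the maximum of this quantity over a $1/4$-net of size $9^{|U|}$. Take $t=3\sqrt{|U|L}$ and a union bound over the net and over $U$.

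**(F3)** For fixed $s\ge0$ and all $s$-sets $T$, we have $\theta(N_G(T))\le(2+o(1))\sqrt{n/2^s}$.

Condition on the edges at $T$. By the Chernoff bound, $|N_G(T)|=(1+o(1))n/2^s$ except with probability $e^{-n^{\Omega(1)}}$. The median of $\|A[N_G(T)]\|$ is $(2+o(1))\sqrt{|N_G(T)|}$ by [15]. By Talagrand's inequality, the norm exceeds its median by $n^{1/4}$ with probability $e^{-\Omega(\sqrt n)}$. A union bound over $T$ finishes the proof.

**(F4)** $\theta(V)\le(1+o(1))\sqrt n$. This is [27, Theorem 1.2], applied to $\overline G$.

For the rest of this section, fix a graph $G$ satisfying (F1)–(F4) and the conclusions of Lemmas 3 and 4. We distinguish statements that hold for *every* input $H$ from those that need $H$ to be admissible.

### 2.1 Certifying most of a set

Write $P=P_H$. For $\sigma\ge0$, let $\Pi_\sigma$ replace every eigenvalue larger than $\sigma$ by $\sigma$. This is the projection, in Frobenius norm, onto the convex set $\{Y:\lambda_1(Y)\le\sigma\}$. Put $\tau=L^{57}$.

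Algorithm **Fit**$(Z,\sigma)$.

1. $Y^{0}\leftarrow0$.
2. For $i=0,\dots,\tau-1$, let $Y^{i+1}\leftarrow\Pi_\sigma\big(Y^i+P(Z-Y^i)\big)$.
3. Output $Y^\tau$.

The next lemma is the standard bound for projected gradient descent (cf. [4]).

**Lemma 5** *Let $e(Y)=\|P(Z-Y)\|_F^2$. Every $Y^*$ with $\lambda_1(Y^*)\le\sigma$ satisfies $e(Y^\tau)\le e(Y^*)+\|Y^*\|_F^2/\tau$.*

**Proof.** Let $B=Y^i+P(Z-Y^i)$. Since $Y^{i+1}$ is the projection of $B$,
$$\|B-Y^{i+1}\|_F^2+\|Y^{i+1}-Y^*\|_F^2\le\|B-Y^*\|_F^2\le e(Y^*)+\|Y^i-Y^*\|_F^2 .$$
The first term is at least $e(Y^{i+1})$, because $P(B)=P(Z)$. Taking $Y^*=Y^i$ shows that $e(Y^i)$ is nonincreasing. For general $Y^*$, sum the inequality over $i$. □

**Implementation.** To compute $\Pi_\sigma$ it suffices to compute the matrix absolute value $|B|$, for matrices $B$ of polynomially bounded norm. Scale $B$ to norm at most 1, and run the Newton–Schulz iteration $S\leftarrow(3S-S^3)/2$ from $S=B$ [19]. A positive eigenvalue $x\le1/2$ grows by a factor of at least $11/8$. Once $x\ge1/2$, the value $1-x$ shrinks by a factor of at most $5/8$. Negative eigenvalues behave symmetrically. Thus after $O(L)$ steps, $BS$ approximates $|B|$ to any desired inverse polynomial accuracy.

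Each step amplifies rounding errors by a constant factor, so $O(L)$ bits per entry suffice. Both maps in step 2 are nonexpansive, so the errors of different iterations only add. We can therefore compute $Y^\tau$ to accuracy $n^{-9}$ and, by subtracting a tiny multiple of $I$, keep $\lambda_1\le\sigma$. The estimates below have enough slack to absorb this error. Hence **Fit** takes work $\tilde O(n^\mu)$ and polylogarithmic depth.

Algorithm **Certify**$(U,\lambda)$.
Let $N=|U|$ and $\sigma_0=\lambda$. For $t\ge1$ let $\rho_t=2^{-t}\sqrt N/L^{12}$ and $\sigma_t=L^{11}\rho_t$.

1. $U_0\leftarrow U$, and $Z_0\leftarrow P(J)$ on $U$.
2. For $t=0,\dots,L$:
   - 2.1. $Y_t\leftarrow$ **Fit**$(Z_t,\sigma_t)$, and $E_t\leftarrow P(Z_t-Y_t)$.
   - 2.2. Let $U_{t+1}$ be the set of vertices of $U_t$ whose row in $E_t$ has norm at most $\rho_{t+1}$.
   - 2.3. $Z_{t+1}\leftarrow E_t[U_{t+1}]$.
3. Output $U'=U_{L+1}$.

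**Lemma 6** *For every input, $\omega(H[U'])\le\lambda+\sqrt N/L+1$. If $H$ is admissible, $|U\setminus V_0|\le N/L^{28}$, and $\theta(U\cap V_0)\le\lambda$, then $|U\setminus U'|\le9N/L^3$.*

**Proof.** By telescoping, $M=Z_{L+1}+\sum_tY_t[U']$ is a witness for $H[U']$. Also $\|Z_{L+1}\|\le\sqrt N\rho_{L+1}\le1$. Therefore
$$\lambda_1(M)\le1+\sum_t\sigma_t\le\lambda+\sqrt N/L+1 .$$

For the second claim, let $b=|U\setminus V_0|$. In each round we apply Lemma 5 with a matrix $Y^*$ that is zero on the rows and columns of non-honest vertices. Recall that every edge of $H$ inside $V_0$ is an edge of $G$.

In round 0, let $Y^*$ on $U\cap V_0$ be an optimal witness for $G[U\cap V_0]$. By Lemma 4,
$$\|E_0\|_F^2\le2bN+4L^{28}N^2/\tau\le3N^2/L^{28}.$$
So at most $\|E_0\|_F^2/\rho_1^2\le12N/L^4$ vertices are dropped.

In round $t\ge1$, the rows of $Z_t$ have norm at most $\rho_t$. Let $Y^*$ be given by Lemma 3 for $Z_t[U_t\cap V_0]$. Then $\lambda_1(Y^*)\le\sigma_t$, and
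$$\|E_t\|_F^2\le L^{-4}\rho_t^2N+2b\rho_t^2+49L^2\rho_t^2N/\tau\le2L^{-4}\rho_t^2N .$$
So at most $8N/L^4$ vertices are dropped. The total over all rounds is at most $9N/L^3$. □

### 2.2 The basic case

Lemma 6 needs a set that is almost entirely honest. We obtain one by solving semidefinite programs of polylogarithmic size.

**Lemma 7** *Let $H$ be admissible and let $|W|\ge L^{70}$. In work $\tilde O(n^2)$ and polylogarithmic depth, one can compute a set $U\subseteq W$ that differs from $W\setminus Q$ in at most $|W|/L^{30}$ vertices.*

**Proof.** Partition $W$ into blocks $D$ with $L^{70}\le|D|\le2L^{70}$. In each block, maximize $\sum_{v\in D}x_v$ subject to
$$B\succeq xx^T,\qquad B_{vv}=x_v,\qquad B_{uv}=0\ \text{ for distinct $u,v$ that are non-adjacent in }H.$$
A feasible solution within 1 of the optimum can be found in time polynomial in $|D|$ [16]. The constraints give $0\le x_v\le1$.

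Write $x(S)=\sum_{v\in S}x_v$ and $D_0=D\cap V_0$. Then
$$x(D_0)^2\le\langle J,B[D_0]\rangle=\langle A[D_0],B[D_0]\rangle\le\|A[D_0]\|\,x(D_0).$$
By (F2), $x(D\setminus Q)\le7\sqrt{|D|L}+L\le L^{36}$. The indicator vector of $Q\cap D$ is feasible, so $x(D)\ge|Q\cap D|-1$. Hence $x$ is within $\ell_1$ distance $2L^{36}+1$ of that vector.

Put $v$ in $U$ if $x_v<1/2$. At most $4L^{36}+2\le|D|/L^{30}$ vertices of each block are misclassified. □

A *split* of a set $W$ is a pair $(K,\Lambda)$ such that $K\subseteq W$ is a clique of $H$ and $\omega(H[W\setminus K])\le\Lambda$.

Algorithm **BasicSplit**$(W,\lambda)$.
Start with $\Lambda=0$. For $i=1,2,\dots$:

1. Find a maximal matching in the complement of $H[W]$. Let $W_i$ be the set of matched vertices, and let $K=W\setminus W_i$.
2. If $|W_i|\le L^{71}$ or $i>L$, output $(K,\Lambda+|W_i|)$ and stop.
3. Compute $U\subseteq W_i$ by the procedure of Lemma 7.
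4. Let $\lambda^{(i)}=\lambda$ if $i=1$, and $\lambda^{(i)}=7\sqrt{|U|L}$ otherwise.
5. $U'\leftarrow$ **Certify**$(U,\lambda^{(i)})$. Remove $U'$ from $W$, and add $\lambda^{(i)}+\sqrt{|U|}/L+1$ to $\Lambda$.

A maximal matching can be found deterministically in work $\tilde O(n^2)$ and polylogarithmic depth [20]. So **BasicSplit** takes work $\tilde O(n^\mu)$ and polylogarithmic depth.

**Lemma 8** *For every input, **BasicSplit** returns a split $(K,\Lambda)$ of $W$. If $H$ is admissible and $\theta(W\cap V_0)\le\lambda$, then $\Lambda\le\lambda+O(\sqrt n/L)$.*

**Proof.** The set $K$ is a clique because the matching is maximal. The other vertices are partitioned into the removed sets $U'$ and the last set $W_i$. The clique number is subadditive over a partition of the vertices, so Lemma 6 gives the first claim.

Now let $H$ be admissible, and consider an iteration that does not stop. Every matching edge has an endpoint outside $Q$, so $|W_i\setminus Q|\ge|W_i|/2$. By Lemma 7,
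$$|U|\ge|W_i|/3,\qquad |U\setminus V_0|\le|W_i|/L^{30}+L\le|U|/L^{28}.$$
Also $\theta(U\cap V_0)\le\lambda^{(i)}$, by assumption when $i=1$ and by (F2) otherwise. So the second claim of Lemma 6 applies.

Count the vertices outside $Q$ that remain in $W$ after this iteration. At most $3L$ lie in $K$, at most $|W_i|/L^{30}$ lie in $W_i\setminus U$, and at most $9|W_i|/L^3$ lie in $U\setminus U'$. Their total is at most $10|W_i|/L^3$. Hence
$$|W_{i+1}|\le20|W_i|/L^3 .$$

It follows that the algorithm stops with $|W_i|\le L^{71}$. The values $\lambda^{(i)}$ for $i\ge2$ are bounded by a geometric series with first term $7\sqrt{20n}/L$. The other terms added to $\Lambda$, apart from $\lambda^{(1)}=\lambda$, also sum to $O(\sqrt n/L)$. □

### 2.3 Smaller values of $c$

**Lemma 9** *For every fixed $c>0$ there are a constant $\gamma<c$ and an algorithm **Split**, with the work and depth stated in Theorem 1, that returns a split $(K,\Lambda)$ of any given $W\subseteq V$. If $H$ is admissible, then $\Lambda\le(\gamma+o(1))\sqrt n$.*

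**Proof.** If $c>1$, choose $\gamma\in(1,c)$ and call **BasicSplit**$(W,\gamma\sqrt n)$. The claim follows from (F4) and Lemma 8. If $c>2$, we can instead choose $\gamma\in(2,c)$ and use (F3) with $s=0$.

Suppose that $c\le1$. Let $s$ be the least integer with $2^{1-s/2}<c$. Choose $\gamma$ strictly between $2^{1-s/2}$ and $c$, and put $\lambda=\gamma\sqrt n$.

Guessing vertices of $Q$, as in [2, 14], need not shrink the graph here, since the adversary controls their neighborhoods. We use guesses of honest vertices instead, and set aside the guesses that fail.

Algorithm **Split**$(W)$.

1. $(K_0,\Lambda_0)\leftarrow$ **BasicSplit**$(W,3\sqrt n)$, $U\leftarrow W\setminus K_0$, and $R\leftarrow\emptyset$.
2. Partition $U$ into $\lfloor\lambda/s\rfloor$ blocks of nearly equal size. A *seed* is an $s$-set inside one block. For every seed $T$, let
$$(K_T,\Lambda_T)\leftarrow\textbf{BasicSplit}(U\cap N_H(T),\lambda).$$
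Call $T$ *bad* if $\Lambda_T>\lambda+\sqrt{n/L}$.
3. In each block, greedily pick disjoint bad seeds, until none is available or $L^3$ have been picked. If $L^3$ were picked, add the whole block to $R$. Otherwise add the picked seeds to $R$.
4. Repeat $5L$ times: if some seed $T$ has $|K_T\setminus R|\ge\sqrt n/L$, add one such $K_T$ to $R$.
5. $(K,\Lambda_1)\leftarrow$ **BasicSplit**$\big(K_0\cup R,\ 7\sqrt{(|R|+2L)L}\big)$.
6. Let $\Lambda_2$ be the maximum of $\lambda$ and of the numbers $s+\Lambda_T+|K_T\setminus R|$, over seeds $T$ disjoint from $R$. Output $(K,\Lambda_1+\Lambda_2)$.

*Validity.* Let $C\subseteq U\setminus R$ be a clique with more than $\lambda$ vertices. By the pigeonhole principle it contains a seed $T$. Then $C\setminus T\subseteq U\cap N_H(T)$, so
$$|C|\le s+\Lambda_T+|K_T\setminus R|.$$
Thus $\omega(H[U\setminus R])\le\Lambda_2$. The set $W$ is the disjoint union of $U\setminus R$ and $K_0\cup R$, so the output is a split of $W$ for every input.

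*Size of the bound.* Let $H$ be admissible. By (F3) and Lemma 8, $|Q\cap U|\le\Lambda_0\le4\sqrt n$. So $U$ has at most $5\sqrt n$ non-honest vertices.

If $T\subseteq V_0$, then $N_H(T)\cap V_0\subseteq N_G(T)$, and $T$ is not bad by (F3) and Lemma 8. So every bad seed contains a non-honest vertex. Step 3 therefore adds at most $5\sqrt n/L^3$ whole blocks, each of size $O(\sqrt n)$, and at most $5s\sqrt n$ other vertices. Afterwards every bad seed meets $R$.

By (F1), each addition in step 4 puts into $R$ at least $\sqrt n/L-3L$ new vertices of $Q\cap U$, and at most $3L$ other vertices. There are thus fewer than $5L$ additions, and in the end $|K_T\setminus R|<\sqrt n/L$ for every seed. It follows that
$$\Lambda_2\le\lambda+o(\sqrt n),\qquad |R|=O(n/L^3).$$
The set $K_0\cup R$ has at most $|R|+2L$ honest vertices. So (F2) and Lemma 8 give $\Lambda_1=O(\sqrt n/L)$.

*Complexity.* There are $O(n^{(s+1)/2})$ seeds, and $(s+1)/2\le2+\log(1/c)$. The seeds in step 2 and the blocks in step 3 are handled in parallel. Steps 3 and 4 take polylogarithmically many rounds. □

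### 2.4 Finding a maximum clique

We now prove Theorem 1. A vertex is not counted as its own non-neighbor.

Algorithm **FindClique**$(H)$.

1. $(K,\Lambda)\leftarrow$ **Split**$(V)$.
2. Let $S$ be the set of vertices with at most $3L$ non-neighbors in $K$. Let $K_1$ be the set of unmatched vertices of a maximal matching in the complement of $H[S]$.
3. $(K',\Lambda')\leftarrow$ **Split**$(V\setminus K_1)$, and $\Lambda^*\leftarrow\Lambda'+|K'|$.
4. Let $S^*$ be the set of vertices with at most $\Lambda^*$ non-neighbors in $K_1$.
5. If the complement of $H[S^*]$ has a vertex cover of size at most $\log n$, find a minimum one. Output the remaining vertices of $S^*$, with their number as the upper bound.
6. Otherwise output $K$, with the upper bound $|K|+\Lambda$.

Step 5 is standard [8]. A vertex with more than $\log n$ non-neighbors in $S^*$ belongs to every cover of the required size. After these vertices are removed, at most $L^2$ non-edges remain, or else no such cover exists. Branching on the endpoints of a non-edge then gives a search tree with at most $n$ leaves, which we examine in parallel. So the work and depth of the algorithm are as claimed.

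*The bound is valid for every input.* This is clear in step 6. For step 5, note that $K_1\subseteq S^*$ is a clique and that $\omega(H[V\setminus K_1])\le\Lambda^*$. A clique containing a vertex outside $S^*$ has fewer than $|K_1|-\Lambda^*$ vertices in $K_1$, and at most $\Lambda^*$ elsewhere. It is therefore smaller than $K_1$. Hence $\omega(H)=\omega(H[S^*])$.

*Part (a).* For admissible $H$, Lemma 9 gives $\Lambda\le c\sqrt n$. The output of step 5 has no gap, and the output of step 6 has gap $\Lambda$.

*Part (b).* Suppose that the margin is at least $c\sqrt n$. We have $|Q\setminus K|\le\Lambda$, and $|K\setminus Q|\le3L$ by (F1). So a vertex of $Q$ has at most $3L$ non-neighbors in $K$, while an honest vertex has at least $c\sqrt n-\Lambda>3L$. Thus
$$Q\subseteq S\subseteq Q\cup X .$$

Every matching edge in step 2 meets $X$, so $|Q\setminus K_1|\le L$. By (F1), $|K'|\le4L$, and hence $\Lambda^*\le(\gamma+o(1))\sqrt n$. An honest vertex has at least $c\sqrt n-L>\Lambda^*$ non-neighbors in $K_1$. Therefore $S^*\subseteq Q\cup X$, and $X\cap S^*$ is a vertex cover of the kind sought in step 5.

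If $X=\emptyset$, then $S=K_1=S^*=Q$. This completes the proof of Theorem 1. □

**Proof of Corollary 2.** Suppose first that $Q$ is random. By the Chernoff bound, almost surely every outside vertex has $(1/2-o(1))k$ non-neighbors in $Q$. Deletions only increase this number. Apply Theorem 1 with $X=\emptyset$ and any constant smaller than $c/2$, taking it larger than 1 when $c>2$.

Now let the adversary choose $Q$. Let $X$ be the set of outside vertices with fewer than $k/20$ non-neighbors in $Q$, in the graph $G$. For fixed $Q$, each outside vertex lies in $X$ independently with probability at most $2^{-0.7k}$. The probability that some $k$-set $Q$ has $|X|\ge L$ is at most
$$(en/k)^k\,n^L\,2^{-0.7kL}\le2^{-0.1kL},$$
where we used $k\ge c\sqrt n$. So almost surely $|X|\le\log n$ for all choices of $Q$. Apply Theorem 1 with the constant $c/20$. □

## 3 Main Technical Result

We first prove Lemma 3. A union bound over all matrices $Z$ would be too costly. Instead we approximate $Z$ in spectral norm by a member of a small family that does not depend on $G$, and complete only the members of this family.

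We use the matrix Bernstein inequality [29]. Let $B_i$ be independent $N\times N$ matrices with mean zero and $\|B_i\|\le r$, and suppose that $\|\sum_i\mathbb EB_i^2\|\le v$. Then
$$\Pr\Big[\big\|\textstyle\sum_iB_i\big\|\ge t\Big]\le2N\exp\Big(-\frac{t^2}{2v+2rt/3}\Big).\tag{1}$$

Put $\eta=L^{-8}$. Let $\mathcal Z(U,\Delta)$ be the set of matrices indexed by $U$ that have zero diagonal, entries in $[-1,1]$, and rows of $\ell_1$ norm at most $\Delta$.

**Lemma 10** *Almost surely the following holds for every $U$, every $\Delta\in\{4,4^2,\dots,4^L\}$, and every $Z\in\mathcal Z(U,\Delta)$. With $N=|U|$, there is a matrix $Y$ such that*
$$\|Y\|\le12L\sqrt\Delta/\eta,\qquad\|Y\|_F\le3\sqrt{N\Delta},\qquad\|P_G(Z-Y)\|_F\le12\sqrt{\eta N\Delta L}.$$

**Proof.** Every $Z\in\mathcal Z(U,\Delta)$ has $\|Z\|\le\Delta$ and $\|Z\|_F\le\sqrt{N\Delta}$. If $\Delta\le1/\eta$, we can take $Y=Z$. So fix $N\ge1$ and $\Delta>1/\eta$, and put
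$$\sigma=4L\sqrt\Delta/\eta,\qquad m=\lfloor\eta N\Delta\rfloor\ge N .$$

*A small net.* Given $Z$, form a random symmetric matrix $\tilde Z$ with zero diagonal as follows. Independently for $i<j$, let $\tilde Z_{ij}=\operatorname{sign}(Z_{ij})/\eta$ with probability $\eta|Z_{ij}|$, and let $\tilde Z_{ij}=0$ otherwise. Then $\mathbb E\tilde Z=Z$.

By Markov's inequality, $\tilde Z$ has at most $m$ nonzero entries above the diagonal with probability at least $1/2$. By (1), with $r=1/\eta$ and $v=\Delta/\eta$,
$$\Pr[\|\tilde Z-Z\|\ge\sigma]\le2ne^{-3L}<1/4 .$$
So some outcome $\tilde Z$ has at most $m$ such entries and is within $\sigma$ of $Z$.

There are at most $n^N(n^2)^m\le n^{3m}$ pairs $(U,\tilde Z)$ with $|U|=N$ and with $\tilde Z$ of this form. For each pair, choose one $\hat Z\in\mathcal Z(U,\Delta)$ with $\|\hat Z-\tilde Z\|\le\sigma$, if there is one. The chosen matrices do not depend on $G$. Every $Z\in\mathcal Z(U,\Delta)$ is within spectral distance $2\sigma$ of one of them.

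*Completing the net.* Fix a chosen $\hat Z$, indexed by $U$. Let $\phi$ be the Frobenius distance from $A[U]\circ\hat Z$ to the convex set $\{Y:\|Y\|\le\sigma\}$. As a function of the independent signs $A_{ij}$, it is convex and $\sqrt2$-Lipschitz.

By (1), with $r=1$ and $v=\Delta$, we have $\phi=0$ with probability more than $1/2$. So the median of $\phi$ is zero, and Talagrand's inequality gives
$$\Pr\big[\phi\ge12\sqrt{mL}\big]\le4e^{-4.5mL}\le4n^{-6m}.$$
Take a union bound over the $n^{3m}$ chosen matrices, and over the at most $nL$ pairs $(N,\Delta)$. Almost surely, $\phi\le12\sqrt{mL}$ for all of them.

*Completing $Z$.* Choose $\hat Z$ with $\|Z-\hat Z\|\le2\sigma$. Let $B$ be the projection of $A[U]\circ\hat Z$ onto $\{Y:\|Y\|\le\sigma\}$, and put
$$Y=Z-\hat Z+B .$$
Then $\|Y\|\le3\sigma$. Each of the three terms has Frobenius norm at most $\sqrt{N\Delta}$. Finally, $A[U]\circ\hat Z$ agrees with $\hat Z$ on the diagonal and on the edges of $G$. Hence
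$$\|P_G(Z-Y)\|_F=\|P_G(A[U]\circ\hat Z-B)\|_F\le\phi\le12\sqrt{mL}.\qquad\square$$

**Proof of Lemma 3.** Scale so that $\rho=1$, and let $N=|U|$. For $0\le l<L$, let $Z^{(l)}$ consist of the off-diagonal entries of $Z$ with $2^{-l-1}<|Z_{ij}|\le2^{-l}$. The remainder $Z'$ consists of the diagonal and of entries of magnitude at most $1/n$. So $\|Z'\|\le2$ and $\|Z'\|_F\le\sqrt N$.

Each row of $Z^{(l)}$ has at most $4^{l+1}$ nonzero entries, so $2^lZ^{(l)}\in\mathcal Z(U,4^{l+1})$. Lemma 10, after scaling back, gives a matrix $Y^{(l)}$ with
$$\|Y^{(l)}\|\le24L^9,\qquad\|Y^{(l)}\|_F\le6\sqrt N,\qquad\|P_G(Z^{(l)}-Y^{(l)})\|_F\le24L^{-7/2}\sqrt N .$$
The matrix $Y=Z'+\sum_lY^{(l)}$ satisfies the three required bounds. □

**Proof of Lemma 4.** The complement $\overline G$ is also distributed as $G_{n,1/2}$. So we may assume (F2) for $G$ and the conclusion of Lemma 3 for $\overline G$.

Let $N=|U|$, $\lambda=\theta(U)\le7\sqrt{NL}$, and $R=\lambda I-M$. The matrix $R$ is positive semidefinite. Its entries are $\lambda-1$ on the diagonal and $-1$ on the edges of $G$.

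The matrix $R\circ R$ is nonnegative and positive semidefinite. Let $\Theta$ be its largest eigenvalue, with a nonnegative unit eigenvector $x$. Since $\|R\|_F^2\le N\Theta$, it suffices to bound $\Theta$. We may assume that $\Theta>0$.

We first pass to a submatrix with balanced rows. Consider the seminorm $|y|=(y^T(R\circ R)y)^{1/2}$, for which $|x|=\sqrt\Theta$. The coordinates of $x$ that are at most $2^{-L}$ form a vector of seminorm at most $\sqrt{\Theta/n}\le\sqrt\Theta/2$. So for some $0\le l<L$, the restriction of $x$ to
$$D=\{i:2^{-l-1}<x_i\le2^{-l}\}$$
has seminorm at least $\sqrt\Theta/(2L)$.

Let $Z=R[D]$ and $\rho=\sqrt{2\Theta}$. For $i\in D$, the equation $\sum_jR_{ij}^2x_j=\Theta x_i$ shows that row $i$ of $Z$ has norm at most $\rho$. Moreover, $4^{-l}\|Z\|_F^2\ge\Theta/(4L^2)$ and $|D|\le4^{l+1}$. Hence
$$\|Z\|_F^2\ge\frac{|D|\rho^2}{32L^2}.\tag{2}$$

Apply Lemma 3 for $\overline G$ to $Z$, obtaining $Y$. Write $\|Z\|_F^2=\langle Z,Y\rangle+\langle Z,Z-Y\rangle$, and bound the right side in three parts.

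- Since $Z$ is positive semidefinite, $\langle Z,Y\rangle\le\operatorname{tr}(Z)\,\|Y\|\le|D|\lambda L^{11}\rho$.
- The diagonal and the non-edges of $G$ contribute at most $\|Z\|_F\,L^{-2}\rho\sqrt{|D|}$ to $\langle Z,Z-Y\rangle$. By (2), this is at most $\|Z\|_F^2/2$.
- On the edges of $G$ we have $|Z_{ij}|=1$. So they contribute at most $|D|\,\|Z-Y\|_F\le8L\rho|D|\sqrt N$.

Together these give $\|Z\|_F^2\le16L^{23/2}\rho|D|\sqrt N$. Comparing with (2) yields $\sqrt\Theta\le\rho\le L^{14}\sqrt N$. Therefore
$$\|M\|_F\le\|R\|_F+\lambda\sqrt N\le2L^{14}N.\qquad\square$$

### 3.1 Concluding remarks

Lowering the order of the margin would require progress on the original hidden clique problem. Let $m=o(\sqrt n)$ with $m\ge\log^2n$. A random graph with a planted clique of size $3m$ is almost surely admissible with margin at least $m$. Adding up to $n$ vertices that are adjacent to everything enlarges $Q$ and leaves the margin unchanged. So a polynomial time algorithm for margin $m$, even one restricted to very large $Q$, would find hidden cliques of size $o(\sqrt n)$.

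The bound on $|X|$ also has the right order. The adversary can put any graph on $X$, join $X$ to $Q$, and isolate all honest vertices. A polynomial time algorithm that allows $|X|/\log n\to\infty$ would then solve the clique problem on $|X|$ vertices in time $2^{o(|X|)}$. This would contradict the exponential time hypothesis.

Two questions remain. The first is whether the work for large $c$ can be reduced to $\tilde O(n^2)$, as in the purely random model [11]. The second concerns the Feige–Kilian model, which keeps a random cut and gives up the randomness outside the clique. Our argument depends on the latter randomness, and does not settle whether cliques of size $O(\sqrt n)$ can be found there in polynomial time.
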